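\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mS}{\mathbb{S}^{n-1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Uniform optimality conditions and finite convergence at linear order\\ for homogeneous polynomial optimization on the unit sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang proved that, for a generic form on the unit sphere in $\mR^n$, the first and second order necessary conditions imply the second order sufficient condition. Consequently Lasserre's hierarchy is exact at some finite order. We make both statements quantitative in the dimension. For each fixed degree $d\geq3$, outside a set of forms of exponentially small Gaussian measure, the sufficient condition holds with a margin independent of $n$ at all nearly optimal points satisfying the necessary conditions, and the hierarchy is exact at order $O(n)$. Both conclusions survive arbitrary perturbations of small constant relative size. For a Gaussian perturbation of an arbitrary form, we obtain an inverse polynomial margin and exactness at polynomial order.
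\end{abstract}

\section{Introduction}

For a real form $f$ of degree $d$ in $n$ variables, we study the problem
\begin{equation}\label{pop}
\left\{\begin{array}{rl}
\min & f(x)\\
\mathit{s.t.} & x\in\mS:=\{x\in\mR^n: |x|=1\}.
\end{array}\right.
\end{equation}
Its instances include best rank one approximation of symmetric tensors and ground states of spherical spin glasses. We write $f_{\min}$ for the optimal value and $\|f\|$ for the maximum of $|f|$ on $\mS$.

Lasserre's hierarchy \cite{Las01} bounds $f_{\min}$ from below by semidefinite programs indexed by an order $k$. For fixed degree, Fang and Fawzi \cite{FF} showed that the relative error is $O((n/k)^2)$ once $k$ exceeds a multiple of $n$. In fixed dimension the sharp worst case rate is $k^{-4}$ \cite{BGH}. For random tensors, Bhattiprolu, Guruswami and Lee \cite{BGL} obtained the approximation ratio $(n/k)^{(d-2)/4}$, up to logarithms. These bounds reach a constant ratio when $k$ is about $n$, but they never give error zero.

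Exactness is governed by optimality conditions \cite{Nie}. Answering a question of Lasserre \cite{Lashom}, Huang \cite[Theorem 3.4, Corollary 3.5]{H23} proved that for generic $f$, every point of \eqref{pop} satisfying the first and second order necessary conditions (an SONC point) satisfies the second order sufficient condition (SOSC). He deduced that some relaxation is exact. This was extended to products of spheres in \cite{HMS}.

Two recent papers are closest to ours. For general constraints, Huang \cite{H26} bounds the first exact order explicitly. His bound involves the number of minimizers and an objective separation gap, and it has the inverse of a local radius in the exponent. Baldi, Kozhasov and Slot \cite{BKS} treat Gaussian forms with $n$ and $d$ fixed. They show that a local minimizer with a Hessian eigenvalue below $t$ exists with probability $O(t^2)$. Adapting \cite{BR}, they deduce that for every $M$ the error is $O(k^{-M})$ outside an event of probability $O(k^{-2/3+\varepsilon})$. They also announce that the expected error is $k^{-32}$, up to logarithms, in five or more variables. They do not track the dependence on $n$, and they do not bound the exact order. To our knowledge, no bound polynomial in $n$ has been published for the exact order of a typical form of degree $d\ge3$.

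We prove a linear bound. Fix $d\geq3$ and let $f$ be a standard Gaussian (Kostlan) form. Theorem \ref{thm:main} gives constants $c,C>0$, depending only on $d$, such that the following hold with probability at least $1-Ce^{-cn}$.
\begin{itemize}
\item At every SONC point with $f(x)\leq f_{\min}+c\|f\|$, all eigenvalues of the spherical Hessian are at least $c\|f\|$.
\item The relaxation of every order $k\geq Cn$ is exact.
\end{itemize}
On the same event, both statements hold for all forms within relative distance $c$ of $f$. So for most forms, exactness needs only a constant multiple of the order that \cite{FF} requires for a fixed relative accuracy. We do not prove a matching lower bound. Theorem \ref{thm:smooth} treats an arbitrary form plus Gaussian noise. It quantifies Huang's theorem at all SONC points, and it gives exactness at order $O(n^{5/2}\log n)$ when the relative noise level and the failure probability are fixed.

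A bound that grows like a power of the inverse gap between the best and second best local minimum values cannot give linear order. For a Gaussian form this gap is of order $\|f\|/n$ \cite{SZ}, and exponentially many local minimizers lie within any fixed fraction of the optimum \cite{ABC,Su1}. Our main tool is therefore a deterministic result, Theorem \ref{thm:det}. It gives exactness at order
\[
O\big(nd\,\mu^{-3/2}\log(2d/\mu)\big),
\]
with an absolute implied constant, where $\mu$ measures the SOSC at nearly optimal points. Neither the number of local minimizers nor the gaps between their values appear.

Several ingredients are borrowed. Bach and Rudi \cite{BR} glue local sums of squares with a partition of unity to obtain approximate certificates. Matrix Taylor representations and interpolation at the minimizers are used in \cite{H26}. Univariate approximation has long served in degree bounds; see \cite{St,BM}. The nondegeneracy of deep minima of Gaussian forms is familiar in spin glass theory \cite{ABC,Su2}, and we derive the version we need by the method of \cite{ABC}. The new step is a gluing of degree $O(n)$ whose error vanishes to second order at all nearly optimal local minimizers and is small enough to be absorbed exactly.

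Section \ref{sec2} fixes notation and states the results we quote. Section \ref{sec3} contains the theorems and their proofs. We always assume $n\geq2$ and $d\geq2$.

\section{Preliminaries}\label{sec2}

Let $\mR[x]_{=d}$ be the space of forms of degree $d$. For any polynomial $P$, put $\|P\|=\max_{\mS}|P|$. The spectral norm of a matrix is $\|\cdot\|_{\op}$.

For $f\in\mR[x]_{=d}$ and $x\in\mS$, the spherical Hessian $H_f(x)$ is the quadratic form $\nabla^2f(x)-d\,f(x)I$ restricted to $\{v:v^Tx=0\}$. Its least eigenvalue is denoted by $\lambda_f(x)$. We call $x$ an \emph{FONC point} if $\nabla f(x)=d\,f(x)\,x$. It is an \emph{SONC point} if moreover $\lambda_f(x)\geq0$, and it satisfies the \emph{SOSC} if this inequality is strict. Local minimizers are SONC points, and the SOSC implies local minimality \cite[Proposition 2.1]{Lashom}.

\begin{defn}
Let $0<\mu\leq1$. A nonzero $f\in\mR[x]_{=d}$ \emph{has margin $\mu$} if
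\[
\lambda_f(x)\geq\mu d^2\|f\|\quad\text{for every SONC point $x$ with } f(x)\leq f_{\min}+\mu^3\|f\|.
\]
\end{defn}

A form has only finitely many critical values on $\mS$. Hence it has some positive margin exactly when the SOSC holds at all its global minimizers.

Let $\Sigma_k$ be the cone of functions on $\mS$ that are sums of squares of polynomials of degree at most $k$. For $2k\geq d$, the relaxation of order $k$ is $\sup\{\gamma:f-\gamma\in\Sigma_k\}$. Its dual, the moment relaxation, minimizes $\mathcal L(f)$ over linear functionals $\mathcal L$ on the polynomial functions of degree at most $2k$ on $\mS$, subject to $\mathcal L(1)=1$ and $\mathcal L\geq0$ on $\Sigma_k$. Both have value $f_{\min}$ at every order that is at least
\[
k(f):=\inf\{k: f-f_{\min}\in\Sigma_k\}.
\]

\begin{prop}[\cite{Ba,Ke}]\label{prop:ineq}
\begin{itemize}
\item[(i)] The symmetric $d$-linear form $T$ of $f\in\mR[x]_{=d}$ satisfies $|T(v_1,\dots,v_d)|\leq\|f\|\,|v_1|\cdots|v_d|$.
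\item[(ii)] If $\deg P\leq D$ and $|P|\leq1$ on the unit ball, then $|\nabla P|\leq D^2$ on the unit ball.
\end{itemize}
\end{prop}

By (i), for $x,y$ in the unit ball,
\begin{equation}\label{deriv}
\begin{gathered}
|\nabla f(x)|\leq d\|f\|,\qquad \|\nabla^2f(x)\|_{\op}\leq d(d-1)\|f\|,\\
\|\nabla^2f(x)-\nabla^2f(y)\|_{\op}\leq d^3\|f\|\,|x-y|.
\end{gathered}
\end{equation}
In particular $\|H_f(x)\|_{\op}\leq d^2\|f\|$. As $H_f(x)$ is linear in $f$, it follows that
\begin{equation}\label{lamlip}
|\lambda_f(x)-\lambda_{\tilde f}(x)|\leq d^2\|f-\tilde f\|\qquad(f,\tilde f\in\mR[x]_{=d},\ x\in\mS).
\end{equation}

A \emph{Kostlan form} is $g(x)=\sum G_{i_1\dots i_d}x_{i_1}\cdots x_{i_d}$, where the $n^d$ coefficients are independent standard normal variables. Its law has the same null sets as Lebesgue measure on $\mR[x]_{=d}$.

We use Gaussian concentration: if $S$ is an $\ell$-Lipschitz function of a standard normal vector, then $\mE e^{t(S-\mE S)}\leq e^{t^2\ell^2/2}$ for all real $t$. The quantities $\|g\|$ and $g_{\min}$ are $1$-Lipschitz in $G$. By \eqref{deriv}, $\|g\|$ is at most twice the maximum of $|g|$ on a $\frac1{2d}$-net, and there is such a net with at most $(5d)^n$ points. Therefore, for a constant $C_d$ and all $t\geq0$,
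\begin{equation}\label{gnorm}
\mE\|g\|\leq C_d\sqrt n,\qquad \mP\big(\|g\|>C_d\sqrt n+t\big)\leq e^{-t^2/2}.
\end{equation}

Let $W$ be a symmetric matrix of size $n-1$ whose entries on and above the diagonal are independent centered normal variables, with variance $2$ on the diagonal and $1$ off it. Then \cite{DS}
\begin{equation}\label{goe}
\mP\big(\lambda_{\min}(W)\leq-(2+t)\sqrt n\big)\leq e^{-nt^2/4}\qquad(t\geq0).
\end{equation}
By Wigner's theorem, $\frac1n\mE\operatorname{tr}\psi(W/\sqrt n)\to\int\psi\,d\nu$ for Lipschitz $\psi$, where $\nu$ is the semicircle law on $[-2,2]$.

\begin{prop}[Kac--Rice formula; {\cite[Chapter 6]{AW}, \cite[Section 3]{ABC}}]\label{prop:KR}
Let $g$ be a Kostlan form and $x\in\mS$. The pair $(g(x),H_g(x))$ has the law of
\[
\big(\xi,\ \sqrt{d(d-1)}\,W-d\,\xi I\big),
\]
where $\xi$ is standard normal and independent of $W$. The tangential gradient of $g$ at $x$ is independent of this pair and has covariance $d\,I$. Consequently, let $f=f_0+g$ with $f_0\in\mR[x]_{=d}$ fixed, and let $\mathcal A(x)$ be a Borel condition on $f(x)$ and the eigenvalues of $H_f(x)$. The expected number of FONC points satisfying $\mathcal A(x)$ is at most
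\[
(2\pi d)^{-(n-1)/2}\int_{\mS}\mE\big[\,|\det H_f(x)|\,\mathbf 1_{\mathcal A(x)}\big]\,dx,
\]
where $dx$ is surface measure.
\end{prop}

We also need the asymptotic optimal value of a Kostlan form. It was found in \cite{ABC} for even $d$ and in \cite{Su1} for all $d\geq3$.

\begin{thm}[\cite{ABC,Su1}]\label{thm:ground}
Let $d\geq3$. The function
\[
\Theta(y)=\frac12+\frac12\log(d-1)-\frac{d-1}{2d}\,y^2+\int\log|y+t|\,d\nu(t)
\]
has a unique zero $y_d$ in $(2,\infty)$. For a Kostlan form $g$, we have $g_{\min}/\sqrt n\to-y_d\sqrt{(d-1)/d}$ in probability as $n\to\infty$.
\end{thm}

\section{Main result}\label{sec3}

We first turn a margin into an exact certificate, and then estimate the margin of a random form. Our first lemma describes a form with margin $\mu$ near its optimal value. For $z\in\mS$ we write $h_z=x-z$, so that $z^Th_z=-|h_z|^2/2$ on $\mS$.

\begin{lemma}\label{lem:wells}
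Let $f\in\mR[x]_{=d}$ have margin $\mu$ and $\|f\|=1$. Put $F=f-f_{\min}$ and $\rho=\mu/d$. Let $Z$ be the set of SONC points with $F\leq\mu^3$.
\begin{itemize}
\item[(i)] For each $z\in Z$ there is a symmetric matrix polynomial $M_z$ of degree at most $d$ such that, on $\mS$,
\[
F=F(z)+h_z^TM_zh_z,\qquad \|M_z\|_{\op}\leq2d^2,\qquad M_z\succeq\tfrac14\mu d^2I\ \text{ where } |h_z|\leq\rho.
\]
\item[(ii)] Distinct points of $Z$ are more than $\rho$ apart, and $|Z|\leq(3/\rho)^n$.
\item[(iii)] If $x\in\mS$ and $\operatorname{dist}(x,Z)\geq\rho/4$, then $F(x)\geq\mu^3/64$.
\item[(iv)] Every $\tilde f\in\mR[x]_{=d}$ with $\|\tilde f-f\|\leq\mu^3/512$ has margin $\mu/8$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $h=h_z$ and set
\[
M_z(x)=\int_0^1(1-s)\big(\nabla^2f(z+sh)-d\,f(z)I\big)\,ds+d^2\big(zz^T-\tfrac14|h|^2I\big).
\]
On $\mS$ we have $\nabla f(z)^Th=-d\,f(z)|h|^2/2$ and $(z^Th)^2=|h|^4/4$. Taylor's formula now gives the identity, and \eqref{deriv} gives the norm bound.

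By Euler's identity, $\nabla^2f(z)z=d(d-1)f(z)z$. Thus $z$ is an eigenvector of $M_z(z)$, with eigenvalue $\frac12d(d-2)f(z)+d^2\geq d^2/2$. On the tangent space $M_z(z)$ equals $H_f(z)/2$. Hence $M_z(z)\succeq\frac12\mu d^2I$. For $|h|\leq\rho$,
\[
\|M_z(x)-M_z(z)\|_{\op}\leq\frac{d^3|h|}{6}+\frac{d^2|h|^2}{4}\leq\mu d^2\Big(\frac16+\frac1{16}\Big)\leq\frac{\mu d^2}{4}.
\]

(ii) If $y,z\in Z$ and $0<|y-z|\leq\rho$, then (i) gives both $F(y)>F(z)$ and $F(z)>F(y)$, which is impossible. Comparing volumes of balls in $\mR^n$ gives $|Z|\leq(1+2/\rho)^n\le(3/\rho)^n$.

(iii) Let $x$ minimize $F$ on the compact set $\{x\in\mS:\operatorname{dist}(x,Z)\geq\rho/4\}$. If the distance equals $\rho/4$, then (i) gives $F(x)\geq\mu^3/64$. Otherwise $x$ is a local minimizer of \eqref{pop} outside $Z$, so $F(x)>\mu^3$.

(iv) Suppose $\tilde f(x)\leq\tilde f_{\min}+(\mu/8)^3\|\tilde f\|$. Since $\|\tilde f\|\leq2$, we get $F(x)\leq\mu^3/128$. By (iii), $|x-z|<\rho/4$ for some $z\in Z$. Take a rotation $O$ with $Oz=x$ and $\|O-I\|_{\op}=|x-z|$. Then $\lambda_f(x)=\lambda_{f\circ O}(z)$ and $\|f\circ O-f\|\leq d|x-z|\leq\mu/4$. Using \eqref{lamlip} twice,
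\[
\lambda_{\tilde f}(x)\geq\Big(\mu-\frac\mu4-\frac{\mu^3}{512}\Big)d^2\geq\frac\mu8\,d^2\|\tilde f\|.\qedhere
\]
\end{proof}

The next lemma will absorb small errors. Its cost is
\[
\Lambda_D:=nD^4\binom{n+D}{n}.
\]
For $D\geq2n$ we have $\log\Lambda_D=O(n\log(D/n))$. An error that decays exponentially in $D$ therefore outweighs this cost once $D/n$ is a large constant. This is the source of the linear order.

\begin{lemma}\label{lem:absorb}
Let $P$ be a polynomial of degree at most $D$, where $D\geq1$.
\begin{itemize}
\item[(i)] We have $\Lambda_D\|P\|-P\in\Sigma_D$.
\item[(ii)] If $z\in\mS$, $P(z)=0$ and $\nabla P(z)=0$, then $\Lambda_D\|P\|\,|h_z|^2-P\in\Sigma_{D+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V$ be the space of polynomial functions of degree at most $D$ on $\mS$, with the inner product of the uniform probability measure. Its dimension $N$ is at most $\binom{n+D}{n}$. The sum of the squares of an orthonormal basis does not depend on the basis. It is therefore rotation invariant, and so it is the constant $N$. Any nonzero $Q\in V$ can be normalized and completed to an orthonormal basis, and $\|Q\|_{L^2}\leq\|Q\|$. Hence
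\begin{equation}\label{NQ}
N-Q^2\in\Sigma_D\qquad\text{for all }Q\in V\text{ with }\|Q\|\leq1.
\end{equation}
We may assume $\|P\|=1$. Part (i) follows from $N+1-2P=(1-P)^2+(N-P^2)$.

For (ii), let $\hat P$ be the harmonic polynomial of degree at most $D$ that equals $P$ on $\mS$. By the maximum principle, $|\hat P|\leq1$ on the unit ball. Its tangential gradient at $z$ vanishes, so $\nabla\hat P(z)=\alpha z$ for some $\alpha$. By Proposition \ref{prop:ineq}(ii), $|\alpha|\leq D^2$, and the second partial derivatives of $\hat P$ are bounded by $D^4$ on the ball. Write $h=h_z$, with coordinates $h_i$. On $\mS$, Taylor's formula gives
\[
P=D^4\sum_{i,j}Q_{ij}h_ih_j,\qquad Q_{ij}=D^{-4}\Big(\int_0^1(1-s)\,\partial_i\partial_j\hat P(z+sh)\,ds-\frac\alpha2\delta_{ij}\Big).
\]
Here $Q_{ij}\in V$ and $\|Q_{ij}\|\leq1$. By \eqref{NQ},
\[
h_i^2+Nh_j^2-2Q_{ij}h_ih_j=(h_i-Q_{ij}h_j)^2+(N-Q_{ij}^2)h_j^2\in\Sigma_{D+1}.
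\]
Summing over $i$ and $j$ gives $\frac12n(N+1)D^4|h|^2-P\in\Sigma_{D+1}$.
\end{proof}

We also need two constructions from univariate approximation. Both are of a standard kind.

\begin{lemma}\label{lem:uni}
\begin{itemize}
\item[(i)] Let $0<a\leq1$ and $A\geq1$. There is a univariate polynomial $r_a$ of degree at most $5A/\sqrt a$ such that $t+r_a(t)$ is a sum of squares, $|r_a|\leq e^{-A}$ on $[a,1]$, and $|r_a|\leq\exp(8A\sqrt{b/a})$ on $[-b,1]$ for every $b\in[0,1]$.
\item[(ii)] Let $0<\rho\leq1$, $0<\delta\leq\frac12$ and $z\in\mS$. There is a polynomial $p_z$ of degree at most $C\rho^{-1}\log(1/\delta)$, with $C$ absolute, such that $1-p_z^2\in\Sigma_{\deg p_z}$ and, on $\mS$,
\[
0\leq p_z\leq1,\qquad p_z\geq1-\delta\ \text{ where }|h_z|\leq\rho/4,\qquad p_z\leq\delta\ \text{ where }|h_z|\geq\rho/2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $L$ be the least odd integer with $L\geq(A+1)/\sqrt a$, so that $L\leq4A/\sqrt a$. With $T_L$ the Chebyshev polynomial, put
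\[
r_a(t)=-t\,\frac{T_L(1+2a-2t)}{T_L(1+2a)}.
\]
Since $L$ is odd, the fraction is at most $1$ for $t\geq0$ and at least $1$ for $t\leq0$. So $t+r_a(t)$ is nonnegative on $\mR$, and hence is a sum of squares.

For $s\geq0$ we have $T_L(1+2s)=\cosh(2L\operatorname{arsinh}\sqrt s)$. Thus the denominator is at least $\frac12e^{L\sqrt a}\geq e^A$. This gives $|r_a|\leq e^{-A}$ on $[a,1]$, and clearly $|r_a|\leq1$ on $[0,a]$. On $[-b,0]$ the fraction is at most
\[
\exp\big(2L(\operatorname{arsinh}\sqrt{a+b}-\operatorname{arsinh}\sqrt a)\big)\leq\exp(2L\sqrt b).
\]

(ii) If $z^Tx=\cos\theta$, then $|h_z|=2|\sin(\theta/2)|$. Choose an even, $2\pi$-periodic, $O(1/\rho)$-Lipschitz function of $\theta$ with values in $[\frac18,\frac78]$, equal to $\frac78$ where $|h_z|\leq\rho/4$ and to $\frac18$ where $|h_z|\geq\rho/2$. By Jackson's theorem, it is within $\frac18$ of $\varphi_0(\cos\theta)$ for a polynomial $\varphi_0$ of degree $O(1/\rho)$. Put $J=\lceil8\log(1/\delta)\rceil$ and
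\[
\varphi=\sum_{j>J/2}\binom Jj\varphi_0^j(1-\varphi_0)^{J-j},\qquad p_z(x)=\varphi(z^Tx).
\]
On $[-1,1]$, $\varphi$ is a binomial tail probability. The three bounds follow from Hoeffding's inequality, since $e^{-J/8}\leq\delta$.

By the Markov--Luk\'acs theorem, $1-\varphi^2=q_1^2+(1-t^2)q_2^2$ with $\deg q_1\leq\deg\varphi$ and $\deg q_2<\deg\varphi$. On $\mS$ we have $1-(z^Tx)^2=|x-(z^Tx)z|^2$. Hence $1-p_z^2\in\Sigma_{\deg p_z}$.
\end{proof}

We can now build the certificate.

\begin{thm}\label{thm:det}
There is an absolute constant $C_0$ with the following property. Suppose $f\in\mR[x]_{=d}$ has margin $\mu$, and put
\[
k_0=C_0\,n\,d\,\mu^{-3/2}\log(2d/\mu).
\]
Then $k(f)\leq k_0$. Moreover, for $k\geq k_0$, every optimal solution of the moment relaxation of order $k$ agrees, in degrees at most $k/2$, with a probability measure on the global minimizers of \eqref{pop}.
\end{thm}

\begin{proof}
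Scale so that $\|f\|=1$, and take $F,\rho,Z,M_z$ from Lemma \ref{lem:wells}. All identities and inequalities between polynomials are meant on $\mS$. Put
\[
m=|Z|,\qquad \eta=\frac{\mu^3}{128},\qquad A=Kn\log(2d/\mu),\qquad B=\exp(50A/\sqrt\mu).
\]
The absolute constant $K\geq3$ is chosen in Step 3. The letter $C$ denotes absolute constants that do not depend on $K$. Note that $m\leq e^A$.

\medskip\noindent\emph{Step 1: local certificates.}
Using Lemma \ref{lem:uni}(i) with this $A$, define
\[
R_0=2\,r_{\eta/2}\Big(\frac{F-\eta}{2}\Big),\qquad
R_z=4d^2\,h_z^T\,r_{\mu/32}\Big(\frac{M_z-\eta I}{4d^2}\Big)h_z\quad(z\in Z),
\]
and
\[
S_0=F-\eta+R_0,\qquad S_z=F-\eta|h_z|^2+R_z.
\]
The polynomial $S_0$ is a sum of squares, because $t+r_{\eta/2}(t)$ is. To treat $S_z$, write $t+r_{\mu/32}(t)=\sum_iq_i(t)^2$ and $\tilde M_z=(M_z-\eta I)/(4d^2)$. Then
\[
S_z=F(z)+4d^2\sum_i|q_i(\tilde M_z)h_z|^2,
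\]
which is a sum of squares since $F(z)\geq0$.

The function $(F-\eta)/2$ takes values in $[-\eta/2,1]$. By Lemma \ref{lem:wells}(iii), it lies in $[\eta/2,1]$ where $\operatorname{dist}(x,Z)\geq\rho/4$. The spectrum of $\tilde M_z$ lies in $[-1,1]$, and it lies in $[\mu/32,1]$ where $|h_z|\leq\rho$. Therefore
\begin{equation}\label{Rbounds}
\begin{gathered}
|R_0|\leq2e^{-A}\ \text{ where }\operatorname{dist}(x,Z)\geq\rho/4,\qquad |R_z|\leq4e^{-A}\ \text{ where }|h_z|\leq\rho,\\
\|R_0\|\leq2e^{8A}\leq B,\qquad \|R_z\|\leq16d^2\exp\big(8A\sqrt{32/\mu}\big)\leq B.
\end{gathered}
\end{equation}
All these polynomials, and the squares in their representations, have degree at most $CdA\mu^{-3/2}$.

\medskip\noindent\emph{Step 2: gluing.}
Take the polynomials $p_z$, $z\in Z$, of Lemma \ref{lem:uni}(ii) with $\delta=e^{-2A}/B$. Their degrees are also at most $CdA\mu^{-3/2}$. By Lemma \ref{lem:wells}(ii), each entry of the matrix $\Gamma=(p_z(y))_{z,y\in Z}$ is within $\delta$ of the corresponding entry of $I$. Since $m\delta\leq\frac12$, the matrix $\Gamma$ is invertible, and the absolute row sums of $\Gamma^{-1}-I$ are at most $2m\delta$. The polynomials $\ell_z=\sum_y(\Gamma^{-1})_{zy}\,p_y$ thus satisfy
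\[
\ell_z(z)=1,\qquad \ell_z(y)=0\quad(y\in Z\setminus\{z\}),\qquad \|\ell_z-p_z\|\leq2m\delta.
\]
Put $\delta_1=3e^{-A}/B$, so that $3m\delta\leq\delta_1$ and $m\delta_1\leq1$. Then
\begin{equation}\label{lbounds}
|\ell_z|\leq2,\qquad |\ell_z-1|\leq\delta_1\ \text{ where }|h_z|\leq\rho/4,\qquad |\ell_z|\leq\delta_1\ \text{ where }|h_z|\geq\rho/2.
\end{equation}

Define
\[
u=1-\sum_z\ell_z^2,\qquad \pi_z=\ell_z^2(2-\ell_z^2),\qquad X=\sum_{y\neq z}\ell_y^2\ell_z^2,
\]
where the last sum runs over ordered pairs. Expanding $u^2$ gives $u^2+\sum_z\pi_z=1+X$. Multiplying by $F$, we obtain
\begin{equation}\label{glue}
F=u^2S_0+\sum_z\pi_zS_z+\eta\Big(u^2+\sum_z\pi_z|h_z|^2\Big)-E,
\end{equation}
where
\[
E=FX+u^2R_0+\sum_z\pi_zR_z.
\]
The polynomial $E$ and its gradient vanish at every $z\in Z$. Indeed, this is true of $X$, of $u^2$, of $R_z$, and of $\pi_y$ for $y\neq z$.

We next bound $E$ at a point $x\in\mS$. At most one $z\in Z$ satisfies $|x-z|<\rho/2$; call the others far from $x$. By \eqref{lbounds}, the sum of $\ell_z(x)^2$ over the far points is at most $m\delta_1^2\leq\delta_1$. Hence
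\[
\sum_z\ell_z^2\leq5,\qquad |u|\leq4,\qquad 0\le X\leq10\delta_1,
\]
and $|u|\leq4\delta_1$ where $\operatorname{dist}(x,Z)\leq\rho/4$. Also $|\pi_z|\leq2\ell_z^2$ and $0\leq F\leq2$. Together with \eqref{Rbounds}, these bounds give
\begin{equation}\label{Ebound}
\|E\|\leq C(e^{-A}+\delta_1B)\leq Ce^{-A},\qquad \|\ell_z^2-p_z^2\|\leq Ce^{-A}.
\end{equation}

\medskip\noindent\emph{Step 3: absorbing the error.}
Let $D=\lceil C_1dA\mu^{-3/2}\rceil$. We take the absolute constant $C_1\geq1$, independent of $K$, so large that $S_0,S_z\in\Sigma_D$ and that $p_z^2$, $\ell_z^2$, $E$ and $(1+u)E$ have degree at most $D$. Then $1\leq D/n\leq CK(2d/\mu)^3$ and $\Lambda_D\leq n^5(D/n)^4(2eD/n)^n$. It follows that
\[
\log(\Lambda_D/\eta)\leq Cn\big(\log K+\log(2d/\mu)\big)\leq C\,\frac{\log K}{K}\,A.
\]
For large $K$ the right side is at most $A/2$. Since $A\geq K$, by \eqref{Ebound} we can fix an absolute $K$ such that
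\begin{equation}\label{choice}
\Lambda_D\|\ell_z^2-p_z^2\|\leq\frac12\quad(z\in Z),\qquad 5\Lambda_D\|E\|\leq\frac\eta4.
\end{equation}

By the first inequality and Lemmas \ref{lem:absorb}(i) and \ref{lem:uni}(ii),
\begin{equation}\label{pi}
\pi_z-\tfrac12\ell_z^2=\ell_z^2\Big[(1-p_z^2)+\big(\tfrac12-(\ell_z^2-p_z^2)\big)\Big]\in\Sigma_{2D}.
\end{equation}
In particular $\pi_z\in\Sigma_{2D}$. Put
\[
w=u^2+\sum_z\ell_z^2|h_z|^2.
\]
The identity $1=u^2+(1+u)\sum_z\ell_z^2$ gives
\begin{equation}\label{abs}
\frac\eta4w-E=u^2\Big(\frac\eta4-E\Big)+\sum_z\ell_z^2\Big(\frac\eta4|h_z|^2-(1+u)E\Big).
\end{equation}
The polynomial $(1+u)E$ vanishes with its gradient on $Z$, and its norm is at most $5\|E\|$. By \eqref{choice} and Lemma \ref{lem:absorb}, the right side of \eqref{abs} lies in $\Sigma_{2D+1}$. Now rewrite \eqref{glue} as
\[
F-\frac\eta4w=u^2S_0+\sum_z\pi_zS_z+\eta\Big(\frac12u^2+\sum_z\big(\pi_z-\tfrac12\ell_z^2\big)|h_z|^2\Big)+\Big(\frac\eta4w-E\Big).
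\]
By \eqref{pi} and \eqref{abs}, every term on the right lies in $\Sigma_{3D}$. So does $w$. Hence $k(f)\leq3D$, and $3D\leq k_0$ for a suitable absolute $C_0$.

\medskip\noindent\emph{Step 4: optimal moments.}
Let $k\geq k_0$ and let $\mathcal L$ be optimal. Then $\mathcal L(F)=0$, so $\mathcal L(w)=0$. By the Cauchy--Schwarz inequality for $\mathcal L$, we have $\mathcal L(uP)=0$ and $\mathcal L(\ell_z(x_i-z_i)P)=0$ whenever $\deg P\leq k$. If $\deg q\leq k/2$, then $q-q(z)=\sum_i(x_i-z_i)q_i$ with $\deg(\ell_zq_i)\leq k$. Therefore
\[
\mathcal L(q)=\mathcal L(uq)+\sum_z\mathcal L(\ell_z^2q)=\sum_z\mathcal L(\ell_z^2)\,q(z).
\]
The weights $\mathcal L(\ell_z^2)$ are nonnegative. Taking $q=1$ shows that they sum to one. Taking $q=F$ shows that they vanish unless $F(z)=0$.
\end{proof}

We turn to random forms. From now on, $c$ and $C$ denote positive constants that depend only on $d$. The following first moment computation is in the style of \cite{ABC}.

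\begin{lemma}\label{lem:kostlan}
For each $d\geq3$ there is $\mu_d>0$ such that a Kostlan form $g$ has margin $\mu_d$ with probability at least $1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
Write $y_d=2+3\beta$, so that $\beta>0$. Fix $0<\varepsilon\leq\beta$ with $\varepsilon y_d+\varepsilon/(3\beta)\leq\beta^2/16$. Put
\[
Y(x)=-g(x)\sqrt{\frac{d}{n(d-1)}},\qquad s_n=\sqrt{nd(d-1)}.
\]
Call an FONC point $x$ \emph{bad} if $|Y(x)-y_d|\leq\varepsilon$ and $\lambda_g(x)<\beta s_n$.

Fix $x\in\mS$. By Proposition \ref{prop:KR}, we may write $H_g(x)=s_n(W/\sqrt n+Y(x)I)$ with $W$ independent of $Y(x)$. The two conditions defining a bad point imply
\[
\lambda_{\min}(W)<-(2+\beta)\sqrt n,\qquad |\det H_g(x)|\leq s_n^{n-1}e^{S},
\]
where $S=\operatorname{tr}\psi(W/\sqrt n)$ and $\psi(t)=\log(|t+y_d|+\varepsilon)$.

The function $\psi$ is $\varepsilon^{-1}$-Lipschitz. By the Hoffman--Wielandt inequality, $S$ is a $\sqrt2\,\varepsilon^{-1}$-Lipschitz function of the standardized entries of $W$. So $\mE e^{2S}\leq\exp(2\mE S+4/\varepsilon^2)$. Since $t+y_d\geq3\beta$ on $[-2,2]$, Wigner's theorem gives
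\[
\frac1n\mE S\leq\int\log|t+y_d|\,d\nu(t)+\frac{\varepsilon}{3\beta}+o(1).
\]
By the Cauchy--Schwarz inequality and \eqref{goe},
\[
\mE\big[e^S\mathbf 1_{\lambda_{\min}(W)<-(2+\beta)\sqrt n}\big]\leq\exp\Big(n\Big[\int\log|t+y_d|\,d\nu(t)+\frac\varepsilon{3\beta}-\frac{\beta^2}8+o(1)\Big]\Big).
\]
The normal tail bound and Stirling's formula give
\begin{gather*}
\mP\big(|Y(x)-y_d|\leq\varepsilon\big)\leq\exp\Big(-n\,\frac{d-1}{2d}(y_d-\varepsilon)^2\Big),\\
\operatorname{vol}(\mS)\,(2\pi d)^{-(n-1)/2}s_n^{n-1}=\big(e(d-1)\big)^{n/2}e^{o(n)}.
\end{gather*}
By Proposition \ref{prop:KR}, the expected number of bad points is at most the product of these three quantities. Since $\Theta(y_d)=0$, that product is at most
\[
\exp\Big(n\Big[\Theta(y_d)+\varepsilon y_d+\frac\varepsilon{3\beta}-\frac{\beta^2}{8}+o(1)\Big]\Big)\leq Ce^{-cn}.
\]

By Theorem \ref{thm:ground} and concentration, applied to $g$ and $-g$, we also have
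\[
\big|\max_{\mS}Y-y_d\big|\leq\varepsilon/2,\qquad \|g\|\leq2y_d\sqrt n
\]
with probability at least $1-Ce^{-cn}$. Assume these bounds hold and there is no bad point. Choose $\mu_d\in(0,1]$ with $4y_d\mu_d^3\leq\varepsilon/2$ and $2y_d\mu_dd^2\leq\beta$. An SONC point with $g(x)\leq g_{\min}+\mu_d^3\|g\|$ then satisfies $|Y(x)-y_d|\leq\varepsilon$. As it is not bad, $\lambda_g(x)\geq\beta s_n\geq\mu_dd^2\|g\|$.
\end{proof}

We arrive at the main theorem.

\begin{thm}\label{thm:main}
For each $d\geq3$ there are $c,C>0$ with the following property. Let $n\geq2$ and let $g\in\mR[x]_{=d}$ be a Kostlan form. With probability at least $1-Ce^{-cn}$, all $f\in\mR[x]_{=d}$ with $\|f-g\|\leq c\|g\|$ satisfy the following.
\begin{itemize}
\item[(i)] Every SONC point $x$ of \eqref{pop} with $f(x)\leq f_{\min}+c\|f\|$ satisfies the SOSC with $\lambda_f(x)\geq c\|f\|$.
\item[(ii)] We have $k(f)\leq Cn$, so Lasserre's hierarchy is exact at every order $k\geq Cn$.
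\item[(iii)] For $k\geq Cn$, every optimal solution of the moment relaxation agrees, in degrees at most $k/2$, with a probability measure on the global minimizers.
\end{itemize}
\end{thm}

\begin{proof}
Suppose $g$ has margin $\mu_d$. By Lemma \ref{lem:kostlan}, this event has the required probability. By Lemma \ref{lem:wells}(iv) and scaling, every $f$ with $\|f-g\|\leq\mu_d^3\|g\|/512$ has margin $\mu_d/8$. This gives (i) for any $c\leq(\mu_d/8)^3$. Theorem \ref{thm:det} gives (ii) and (iii).
\end{proof}

Next we perturb an arbitrary form. No analogue of Theorem \ref{thm:ground} is available here, so we use an isolation inequality. It plays the role of the winner gap estimate in discrete smoothed analysis \cite{BV}. For $y,z\in\mS$, let
\[
\Delta(y,z)=\big(2-2(y^Tz)^d\big)^{1/2}.
\]
This is the standard deviation of $g(y)-g(z)$.

\begin{lemma}\label{lem:iso}
Let $f=f_0+\sigma g$, where $f_0\in\mR[x]_{=d}$ is fixed, $\sigma>0$, and $g$ is a Kostlan form. For $\varepsilon,s>0$, let $\mathcal B$ be the event that some $y,z\in\mS$ satisfy $f(y),f(z)\leq f_{\min}+\varepsilon$ and $\Delta(y,z)\geq s$. Then
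\[
\mP(\mathcal B)\leq\frac{4\pi\varepsilon\,\mE\|g\|}{\sigma s^2}.
\]
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$. Put $r=2\sqrt{2\pi}\,\varepsilon/s$ and $U=f_{\min}-(f+rg')_{\min}$. The form $f+rg'$ has the law of $f_0+\sqrt{\sigma^2+r^2}\,g$. Hence
\[
\mE U\leq\big(\sqrt{\sigma^2+r^2}-\sigma\big)\mE\|g\|\leq\frac{r^2}{2\sigma}\mE\|g\|.
\]
Evaluating $f+rg'$ at a minimizer of $f$ shows that $\mE[U\mid f]\geq0$. On $\mathcal B$, evaluating at $y$ and $z$ gives
\[
\mE[U\mid f]\geq-\varepsilon+r\,\mE\big[\max\{-g'(y),-g'(z)\}\mid f\big]=-\varepsilon+\frac{r\Delta(y,z)}{\sqrt{2\pi}}\geq\varepsilon.
\]
So $\varepsilon\,\mP(\mathcal B)\leq\mE U$, and the claim follows.
\end{proof}

Part (i) of the next theorem is the $O(t^2)$ estimate of \cite{BKS}, proved by the same method, with explicit dependence on $n$ and $f_0$. Part (ii) removes its exponential factor at nearly optimal points.

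\begin{thm}\label{thm:smooth}
Let $f=f_0+\sigma g$ be as in Lemma \ref{lem:iso}, and put $\kappa=1+\|f_0\|/(\sigma\sqrt n)$.
\begin{itemize}
\item[(i)] Let $0<t\leq1$. With probability at least $1-(C\kappa)^nt^2$, every SONC point of \eqref{pop} satisfies $\lambda_f(x)>t\sigma\sqrt n$.
\item[(ii)] Let $0<\tau<1$ and $\chi=\kappa\,\tau^{-1}\sqrt{\log(2/\tau)}$. With probability at least $1-\tau$, the form $f$ has margin $c/(\chi n)$, and
\[
k(f)\leq C\,\chi^{3/2}\,n^{5/2}\log(2\chi n).
\]
\end{itemize}
The constants $c,C$ depend only on $d$.
\end{thm}

\begin{proof}
By scaling we may assume $\sigma=1$.

(i) Fix $x$ and write $H_f(x)=H_{f_0}(x)+\sqrt{d(d-1)}\,W-d\,\xi I$ as in Proposition \ref{prop:KR}. Given $W$, the event $0\leq\lambda_f(x)\leq t\sqrt n$ confines $\xi$ to an interval of length $t\sqrt n/d$. Its conditional probability is therefore at most $t\sqrt n$. On this event, every eigenvalue of $H_f(x)$ lies between $0$ and
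\[
\sqrt n+2d^2\|f_0\|+2d\|W\|_{\op}\leq3d^2\big(\kappa\sqrt n+\|W\|_{\op}\big).
\]
By \eqref{goe} and symmetry, $\mE\|W\|_{\op}^j\leq(C\sqrt n)^j$ for $j\leq n$. Thus
\[
\mE\big[\,|\det H_f(x)|\,\mathbf 1_{0\leq\lambda_f(x)\leq t\sqrt n}\big]\leq t^2n\,(C\kappa\sqrt n)^{n-2}.
\]
Since $\operatorname{vol}(\mS)\leq(C/\sqrt n)^n$, Proposition \ref{prop:KR} gives (i).

(ii) By \eqref{gnorm}, with probability at least $1-\tau/2$ we have
\[
\|f\|\leq b:=C\kappa\sqrt{n\log(2/\tau)}.
\]
Suppose this holds, $f\ne0$, and $f$ does not have margin $\mu$, where $0<\mu\leq1$. Then there are an SONC point $z$ with $f(z)\leq f_{\min}+\mu^3b$ and a unit tangent vector $v$ at $z$ with $v^TH_f(z)v<\mu d^2b$.

The function $\phi(\theta)=f(z\cos\theta+v\sin\theta)$ is a trigonometric polynomial of degree at most $d$. It satisfies $\phi'(0)=0$ and $\phi''(0)=v^TH_f(z)v$, and Bernstein's inequality gives $|\phi'''|\leq d^3b$. Let $y$ be the point with $\theta=\mu/d$. Then
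\[
f(y)\leq f(z)+\tfrac12\mu^3b+\tfrac16\mu^3b\leq f_{\min}+2\mu^3b,\qquad \Delta(y,z)^2\geq2-2\cos(\mu/d)\geq\frac{\mu^2}{2d^2}.
\]
By Lemma \ref{lem:iso} and \eqref{gnorm}, such a pair $y,z$ exists with probability at most
\[
16\pi d^2\mu b\,\mE\|g\|\leq C\mu\kappa n\sqrt{\log(2/\tau)}.
\]
This is at most $\tau/2$ for $\mu=c/(\chi n)$ with $c$ small. Theorem \ref{thm:det} then bounds $k(f)$.
\end{proof}

In fixed dimension we get the following improvement of \cite[Theorem 1.2]{BKS} for the Kostlan model. The error is zero instead of $O(k^{-M})$, and the exponent $2/3$ is doubled.

\begin{corollary}
Fix $n,d,f_0,\sigma$ and $\varepsilon>0$, and let $f=f_0+\sigma g$. Then $\mP(k(f)>k)=O(k^{-4/3+\varepsilon})$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Let $\mu\to0$. By \eqref{gnorm}, $\|f\|=O(\sqrt{\log(1/\mu)})$ outside an event of probability $\mu^2$. By Theorem \ref{thm:smooth}(i), $f$ therefore has margin $\mu$ outside an event of probability $O(\mu^2\log(1/\mu))$. We may assume $\varepsilon<1$. Take $\mu=k^{-2/3+\varepsilon/3}$ and apply Theorem \ref{thm:det}.
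\end{proof}

The assumption $d\geq3$ is necessary in Theorem \ref{thm:main}(i). Let $f=\frac12x^TQx$, where the symmetric matrix $Q$ has eigenvalues $\lambda_1\leq\dots\leq\lambda_n$. At a global minimizer, $\lambda_f(x)=\lambda_2-\lambda_1$. For a Kostlan quadratic form, \eqref{goe} and the semicircle law show that $(\lambda_2-\lambda_1)/\|f\|\to0$ in probability. So there is no margin independent of $n$. Nevertheless $k(f)\leq1$, because $Q-\lambda_1I$ is positive semidefinite.

\end{document}
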